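# SHARP CONDITIONS AND AN EXACT VARIANCE BOUND FOR GROUP RANDOMIZED-ADAPTIVE DESIGNS WITH DELAYED AND MISSING RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Zhang showed that their group efficient randomized-adaptive design (Group ERADE) attains the Cramér–Rao bound for the allocation proportion when groups are polynomially smaller than $\sqrt n$ and delays have a sufficiently light polynomial tail. This paper replaces both requirements by sharp ones. No rate of decay is needed for the delays. Group ERADE is efficient exactly when the group sizes are $o(\sqrt n)$. A modified rule, valid for any number of treatments, is efficient for group sizes $o(n)$, and no design is efficient beyond that range. When delays or groups are comparable with the whole trial, we identify the smallest asymptotic variance as the value of a convex program and attain it with a three-stage design. In this regime Group ERADE is in general strictly suboptimal.

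## 1 Preliminaries

A response-adaptive trial steers the share of patients on each treatment toward a target that depends on unknown parameters. Designs with the same target are compared through the variance of the realized share, which Hu and Rosenberger [1] linked to loss of power.

Hu, Rosenberger and Zhang [2] established a Cramér–Rao lower bound for this variance. Hu, Zhang and He [3] attained it for two treatments with the efficient randomized-adaptive design (ERADE). Alkhnefr et al. [4], Yagouti, Degenne and Kaufmann [5], and Zhang [6] gave efficient designs for several treatments with patients enrolled one at a time. Baldi Antognini, Frieri and Zagoraiou [7] treated nonparametric targets.

Work on delayed responses has mainly sought conditions under which the delay can be ignored. Bai, Hu and Rosenberger [8] and Hu et al. [9] used polynomial tail bounds, and Mukherjee [10] assumed identically distributed delays with finite mean. Zhai et al. [11] added group enrollment and missing responses to the doubly adaptive biased coin design. Zhang and Zhang [12] did the same for ERADE. Write $\chi_j$ for the size of group $j$ and $\tau_j=\chi_1+\dots+\chi_j$. Their main theorem gives efficiency for two treatments when $\chi_j=o(\tau_j^{1/2-\varphi})$ for some $\varphi>0$, and a delay of more than $l$ groups has probability $o(l^{-\phi})$ for a suitable $\phi>1$.

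In this paper we improve that theorem in three steps.

1. We obtain its conclusions for any number of treatments, assuming about the delays only that $o(\tau_j)$ responses are pending on average. Group ERADE needs $\chi_j=o(\sqrt{\tau_j})$, and a modified rule needs only $\chi_j=o(\tau_j)$ (Theorem 2.1).
2. We show that these conditions are necessary (Theorem 2.2).
3. When delays or groups are too large for the Cramér–Rao bound to be reached, we find the bound that replaces it and a design that attains it. We also find the limit law of Group ERADE under long delays (Theorems 2.3 and 2.4).

The work closest to the third step is that of Ma, Wang and Wei [13]. They optimize stagewise probabilities weighted by the chance of observation, in order to estimate a treatment effect. Our program has a similar form, but it concerns the variance of the allocation itself, with the final proportions prescribed. Armstrong [14] proved bounds over all adaptive designs for treatment effect estimation.

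Several tools are borrowed. The last-exit argument comes from [3], and its use for several treatments from [5]. The modified rule is a look-ahead version of the distance-based rule in [5]. Choosing the probabilities of a batch so as to reach an overall target appears in Hahn, Hirano and Karlan [15], and the three stages recall the triple sampling of Hall [16]. Lemma A.1(a) is a familiar device [17, 18]. The lower bounds combine the van Trees inequality [19] with the averaging argument of Bahadur [20].

Section 2 gives the designs and the theorems. Section 3 evaluates the variances in examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Efficient Group Designs with Delayed and Missing Responses

### 2.1 Framework

There are $K\ge2$ treatments. Patient $i$ belongs to group $g(i)$, so that $\tau_{g(i)-1}<i\le\tau_{g(i)}$, with $\tau_0=0$. The schedule of groups is nonrandom. A random schedule independent of the patients is covered by conditioning on it. Let $X_{i,k}$ indicate that patient $i$ receives treatment $k$, and let $N_m=\sum_{i\le m}X_i\in\mathbb R^K$.

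Under treatment $k$, patient $i$ has a response $\xi_{i,k}\in\mathbb R^d$ and a *reporting index* $R_{i,k}\in\{g(i),g(i)+1,\dots,\infty\}$. The response can be used to allocate group $j+1$ exactly when $R_{i,k}\le j$, and $R_{i,k}=\infty$ means that it is missing. As in [12], reporting is independent of the response. Precisely, all the $\xi_{i,k}$ and $R_{i,k}$ are independent, and for each $k$ the $\xi_{i,k}$ are identically distributed with mean $\theta_k$. The delays need not be identically distributed.

A *design* is any rule that assigns patient $i$ using the earlier assignments, the reports with index less than $g(i)$, and auxiliary randomization. The target is a probability vector $\nu=\rho(\Theta)$, where $\Theta=(\theta_1,\dots,\theta_K)$. Fix $\alpha\in[0,1)$ and starting values $\theta_{0,k}$, and consider the following procedure.

**Initial Step.** A fixed number $j_0\ge1$ of groups is allocated by any design.

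**Estimation Step.** After group $j$, compute

$$T_{j,k}=\sum_{i\le\tau_j}X_{i,k}I\{R_{i,k}\le j\},\qquad 
\hat\theta_{j,k}=\frac{\theta_{0,k}+\sum_{i\le\tau_j}X_{i,k}I\{R_{i,k}\le j\}\xi_{i,k}}{T_{j,k}+1},\qquad \hat\rho_j=\rho(\hat\Theta_j).$$

**Allocation Step.** The patients of group $j+1$ are assigned independently with a common probability vector $p_{j+1}$, chosen by one of two rules.

*Rule E.* Take $p_{j+1,k}\ge\alpha\hat\rho_{j,k}$ for every $k$, with equality whenever $N_{\tau_j,k}>\tau_j\hat\rho_{j,k}$.

*Rule D.* Compute the deficits $d_k=(\tau_{j+1}\hat\rho_{j,k}-N_{\tau_j,k}-\alpha\chi_{j+1}\hat\rho_{j,k})^+$, which satisfy $\sum_kd_k\ge(1-\alpha)\chi_{j+1}$. Take

$$p_{j+1,k}=\alpha\hat\rho_{j,k}+(1-\alpha)\frac{d_k}{d_1+\dots+d_K}.$$

**Repeated Step.** The last two steps alternate until enrollment ends.

We write $T_k(m)=T_{g(m)-1,k}$ and $\hat\rho(m)=\hat\rho_{g(m)-1}$ for the count and the estimate available when patient $m$ is allocated.

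**Remark 1.** Group ERADE is Rule E with $K=2$ and with $p_{j+1}=\hat\rho_j$ in the case of a *tie*, $N_{\tau_j}=\tau_j\hat\rho_j$. For $K=2$, Rule D takes $p_{j+1,1}$ to be the point of $[\alpha\hat\rho_{j,1},\,1-\alpha\hat\rho_{j,2}]$ nearest to $(\tau_{j+1}\hat\rho_{j,1}-N_{\tau_j,1})/\chi_{j+1}$. It uses the same range of probabilities as Group ERADE, but does not overshoot the target on average.

### 2.2 Asymptotic Properties

**Condition 1.** The covariance matrices $V_k=\operatorname{Var}(\xi_{1,k})$ are finite.

**Condition 2.** The function $\rho$ maps a set $\mathcal D_1\times\dots\times\mathcal D_K$ continuously into the probability vectors with positive entries. Each $\mathcal D_k$ contains a neighborhood of $\theta_k$ and all possible values of its estimator. The derivative $G=(G_1,\dots,G_K)$, with $G_k=\partial\rho/\partial\theta_k$, exists near $\Theta$ and is continuous at $\Theta$.

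The statements on optimality also use a model.

**Condition 3.** The parameter ranges over a nonempty open set $\mathcal O$, on which Condition 2 holds and every $G_k\ne0$. The law of $\xi_{1,k}$ belongs to a regular natural exponential family with mean $\theta_k$ and nonsingular $V_k$. The laws of the $R_{i,k}$ do not depend on $\Theta$.

For $Q\in(0,\infty)^K$, put

$$\Sigma(Q)=\sum_{k=1}^K\frac{G_kV_kG_k'}{Q_k},\qquad s_k^2=\operatorname{tr}(G_kV_kG_k').$$

In this subsection, as in [12], there is one infinite sequence of groups, and $\mathbb P(R_{i,k}=\infty)=\beta_k<1$. Let $Q^0_k=(1-\beta_k)\nu_k$. For $K=2$, the first diagonal entry of $\Sigma(Q^0)$ is the asymptotic variance in [12].

**Assumption 1.** $\chi_j=o(\tau_j)$.

**Assumption 2.** For every $k$, the expected backlog $B_{j,k}=\sum_{i\le\tau_j}\mathbb P(j<R_{i,k}<\infty)$ is $o(\tau_j)$.

**Theorem 2.1.** *Let Conditions 1 and 2 and Assumptions 1 and 2 hold. Under either rule, almost surely,*

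$$\frac{N_{\tau_j}}{\tau_j}\to\nu,\qquad \frac{T_{j,k}}{\tau_j}\to Q_k^0,\qquad \hat\Theta_j-\Theta=O\left(\sqrt{\frac{\log\log\tau_j}{\tau_j}}\right).\tag{1}$$

*Under Rule D, and under Rule E if $\chi_j=o(\sqrt{\tau_j})$, the difference $N_{\tau_j}-\tau_j\hat\rho_j$ is $O(\sqrt{\tau_j\log\log\tau_j})$ almost surely and is $o_P(\sqrt{\tau_j})$. In these cases*

$$\sqrt{\tau_j}\left(N_{\tau_j}/\tau_j-\nu\right)\xrightarrow{D}\mathrm N\big(0,\Sigma(Q^0)\big).\tag{2}$$

**Remark 2.** Suppose that $\omega(l)=\sup_{i,k}\mathbb P(g(i)+l\le R_{i,k}<\infty)$ tends to zero, however slowly. For every $L$ we have $B_{j,k}\le L\max_{s\le j}\chi_s+\omega(L)\tau_j$, so Assumption 1 implies Assumption 2. This covers the tail condition of [12]. It also covers every almost surely finite delay distribution when groups enter at fixed intervals. The extra delay term in the rate that [12] gives for $\hat\Theta_j$ is absent from (1).

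Call a design *efficient* if (2) holds at every $\Theta\in\mathcal O$.

**Theorem 2.2.** *Let Condition 3 hold.*

*(i) If an efficient design exists, then Assumption 1 holds. If in addition $\mathbb P(R_{i,k}\le j)$ is nonincreasing in $i$ for all $j$ and $k$, then Assumption 2 holds.*

*(ii) Under Assumptions 1 and 2, Group ERADE with $0<\alpha<1$ is efficient if and only if $\chi_j=o(\sqrt{\tau_j})$.*

**Remark 3.** The monotonicity in (i) holds when the delays on each treatment are identically distributed. In that case Rule D is efficient whenever any design is. If $\chi_j$ grows like $j^\gamma$ and Assumption 2 holds, Group ERADE is efficient only for $\gamma<1$, while Rule D is efficient for every $\gamma$.

### 2.3 Long Delays and Large Groups

Now consider a sequence of trials with $n=\tau_J$ patients. The number $J$ of groups, their sizes, and the laws of the $R_{i,k}$ may all depend on $n$.

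**Assumption 3.** There are functions $w_k:[0,1]\to[0,1]$ with $q_k=\int_0^1w_k>0$ such that, for all integers $m_n\le n$ with $m_n/n\to1$,

$$\int_0^1\big|\mathbb P\big(R_{\lceil nu\rceil,k}<g(m_n)\big)-w_k(u)\big|\,du\to0 .$$

**Assumption 4.** There are integers $b_n$ with $b_n/n\to u_0\in[0,1)$ such that

$$\kappa_n=\min_k\sum_{i\le b_n}\mathbb P\big(R_{i,k}<g(b_n+1)\big)\to\infty .$$

Thus $w_k(u)$ is the chance that the patient at position $u$ reports in time for the last assignments. For small, equal, equally spaced groups, $w_k(u)=(1-\beta_k)F_k(1-u)$, where $F_k$ is the distribution function of the delay in units of the enrollment period. For immediate responses and a last group of size $\gamma n$, $w_k(u)=(1-\beta_k)I\{u\le1-\gamma\}$. Assumption 4 says that reports have started to accumulate just after position $u_0$.

**Theorem 2.3.** *Let Conditions 1 and 2 and Assumptions 3 and 4 hold, with $u_0=0$. Let $\alpha>0$, and let the initial groups be completely randomized. Under Rule D with $\max_j\chi_j=o(n)$, or Rule E with $\max_j\chi_j=o(\sqrt n)$,*

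$$\sqrt n\,(N_n/n-\nu)\xrightarrow{D}\mathrm N\big(0,\Sigma(\nu_1q_1,\dots,\nu_Kq_K)\big).$$

This variance can usually be reduced, because the order in which treatments are given now affects how much is learned in time. To allow for a balanced burn-in and a minimal allocation rate $\lambda_0\in[0,1/K)$, set $\lambda(u)=1/K$ for $u\le u_0$ and $\lambda(u)=\lambda_0$ for $u>u_0$. A design *respects* $\lambda$ if, for all $\Theta$, $k$ and $0\le u<u'\le1$,

$$n^{-1}\big(N_{\lfloor nu'\rfloor,k}-N_{\lfloor nu\rfloor,k}\big)\ge\int_u^{u'}\lambda-o_P(1).\tag{3}$$

When $u_0=\lambda_0=0$, every design respects $\lambda$.

Assume that $\min_k\nu_k>\int_0^1\lambda$ on $\mathcal O$. Let $\mathcal A$ be the set of measurable maps $a$ from $[0,1]$ to the probability vectors with $a_k\ge\lambda$ almost everywhere and $\int_0^1a=\nu$. Define

$$Q_k(a)=\int_0^1a_kw_k,\qquad v_*(\Theta)=\min_{a\in\mathcal A}\sum_{k=1}^K\frac{s_k^2}{Q_k(a)} .\tag{4}$$

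The set $\mathcal A$ is convex and weakly compact in $L^2$, and its member that is constant after $u_0$ gives a finite value. Under Condition 3 the objective is strictly convex in $Q$. So the minimum is attained, and the optimal vector $Q^*=Q(a^*)$ is unique.

The following design uses the responses only twice. Put $m_n=n-\lceil n\kappa_n^{-1/4}\rceil$.

**Initial Step.** Assign the first $b_n$ patients independently with equal probabilities. Let $\tilde\rho=\hat\rho(b_n+1)$, and let $\tilde s_k$ be the plug-in estimate of $s_k$ from the same data.

**Planning Step.** Identify probability vectors $a_1,\dots,a_n$ with the step function $a(u)=a_{\lceil nu\rceil}$. Minimize $\sum_k\tilde s_k^2/Q_k(a)$ subject to

$$a_{i,k}\ge\lambda_0,\qquad \sum_{i\le n}a_i=n\tilde\rho,\qquad a_{i,k}=1/K\ \text{ for } i\le b_n\text{ and for }i>m_n .$$

Take the minimizer of least norm, or $a_{i,k}\equiv1/K$ if the program is undefined or has no finite value. Assign the patients $b_n<i\le m_n$ independently with probabilities $a_i$.

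**Correction Step.** Assign the remaining patients independently with the probability vector

$$p^{\mathrm c}=\frac{n\hat\rho(m_n+1)-N_{m_n}}{n-m_n}$$

if all its entries are at least $\lambda_0$, and with equal probabilities otherwise.

**Theorem 2.4.** *Let Condition 3 and Assumptions 3 and 4 hold, and let $\min_k\nu_k>\int_0^1\lambda$ on $\mathcal O$.*

*(i) Suppose that a design respects $\lambda$, and that $\sqrt n(N_n/n-\nu)\xrightarrow{D}Z_\Theta$ for every $\Theta\in\mathcal O$. Then $\mathbb E\|Z_\Theta\|^2\ge v_*(\Theta)$ for Lebesgue almost every $\Theta$.*

*(ii) The three-stage design respects $\lambda$. For every $\Theta\in\mathcal O$ it satisfies*

$$\sqrt n\,(N_n/n-\nu)\xrightarrow{D}\mathrm N\big(0,\Sigma(Q^*)\big),\qquad \operatorname{tr}\Sigma(Q^*)=v_*(\Theta).$$

**Remark 4.** Theorem 2.4 allows groups of size proportional to $n$. The null set in (i) is the usual allowance for superefficiency, as in [2]. If $w_k\equiv1-\beta_k$, then $Q^*=Q^0$ and the classical bound is recovered.

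**Remark 5.** Let $u_0=0$. By Theorem 2.3, Rules D and E correspond to the plan $a\equiv\nu$. Perturb two coordinates of this plan by $\pm\varepsilon h$, with $h$ bounded and $\int h=0$. By convexity, the plan is optimal if and only if the functions $s_k^2w_k(u)/(\nu_kq_k)^2$, $k=1,\dots,K$, differ from one another by constants almost everywhere. In all other cases Group ERADE is strictly suboptimal.

### 2.4 Target Allocation Proportions

Let $K=2$, $u_0=\lambda_0=0$, and $w_k=(1-\beta_k)w$ with $w$ nonincreasing. Put $q=\int_0^1w$ and $c_k^2=s_k^2/\{2(1-\beta_k)\}$. For a plan $a$, let $y=q^{-1}\int a_1w$. The corresponding variance for the first treatment is

$$\sigma^2(y)=\frac1q\left(\frac{c_1^2}{y}+\frac{c_2^2}{1-y}\right),\qquad \frac1q\int_{\nu_2}^1w\le y\le\frac1q\int_0^{\nu_1}w.\tag{5}$$

The two endpoints correspond to giving treatment 1 last or first. Group ERADE has $y=\nu_1$. The optimum $y^*$ is the point of the interval nearest to $c_1/(c_1+c_2)$. Differentiating the standard targets gives the following constants.

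(i) For binary responses with success probabilities $P_k$ and the RSIHR target $\nu_k\propto\sqrt{P_k}$ of Rosenberger et al. [21],

$$c_k^2=\frac{\nu_1^2\nu_2^2(1-P_k)}{4(1-\beta_k)P_k}.$$

(ii) For Gaussian responses $x$ with standard deviations $\pi_k$, take $\xi=(x,x^2)$. The Neyman target $\nu_k\propto\pi_k$ has

$$c_k^2=\frac{\nu_1^2\nu_2^2}{2(1-\beta_k)}.$$

## 3 Numerical Study

The figures below are evaluations of (5), not simulations. Groups are small, and the delay is uniform between zero and the length of the enrollment period. Then $w(u)=1-u$, $q=1/2$ and $\nu_1^2\le y\le1-\nu_2^2$.

### 3.1 The Case of Binary Response

Table 1 uses the RSIHR target with no missing responses. A common missing rate $\beta$ divides every variance by $1-\beta$.

**Table 1.** Asymptotic variance of $\sqrt n(N_{n,1}/n-\nu_1)$.

| $P_1,P_2$ | $\nu_1$ | Bound without delay | Group ERADE | Exact bound $\sigma^2(y^*)$ |
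|---|---|---|---|---|
| 0.9, 0.7 | 0.531 | 0.0174 | 0.0348 | 0.0303 |
| 0.9, 0.5 | 0.573 | 0.0379 | 0.0759 | 0.0547 |
| 0.8, 0.6 | 0.536 | 0.0294 | 0.0589 | 0.0536 |
| 0.5, 0.5 | 0.500 | 0.0625 | 0.1250 | 0.1250 |

The pregabalin trial redesigned in [12] has $P_1=0.63$, $P_2=0.25$ and $\beta=0.24$. With our hypothetical delay, Group ERADE has variance $0.323$. The exact bound is $0.236$, which is 27% smaller.

### 3.2 The Case of Continuous Response

For the Neyman target with no missing responses, Group ERADE has variance $\nu_1\nu_2$. The exact bound is $4\nu_1^2\nu_2^2$ whenever $\max_k\nu_k\le1/\sqrt2$. For $(\pi_1,\pi_2)=(4,2.5)$ these values are $0.237$ and $0.224$.

## 4 Concluding Remarks

The threshold $\sqrt n$ for group sizes comes from the allocation rule of Group ERADE. The threshold imposed by the available information is $n$. Delays are harmless as long as pending responses are a vanishing fraction of the sample. Beyond that point, the attainable variance is given by (4).

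Three limitations remain. First, reporting is assumed independent of the response. Second, the three-stage design uses the reporting probabilities, through $w_k$, $b_n$ and $\kappa_n$, whereas Rules D and E do not. We have not determined what is attainable when long delays have an unknown law. Third, an optimal plan may give one treatment mostly early, which makes it sensitive to time trends. A positive $\lambda_0$ limits this imbalance, but trends are outside our model.

## 5 Appendix

### Appendix A: Proofs of Theorems 2.1 and 2.3

Let $\mathcal F_i$ be generated by $X_s,\xi_s,R_s$ for $s\le i$, and put $\bar p_{i,k}=\mathbb P(X_{i,k}=1\mid\mathcal F_{i-1})$. Under any design, $(\xi_i,R_i)$ is independent of $(\mathcal F_{i-1},X_i)$. Hence, for fixed $j$, each of

$$T_{j,k}-\sum_{i\le\tau_j}X_{i,k}\mathbb P(R_{i,k}\le j),\qquad T_{j,k}-\sum_{i\le\tau_j}\bar p_{i,k}\mathbb P(R_{i,k}\le j)\tag{6}$$

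is a sum of martingale differences bounded by one. Its variance is at most $\sum_{i\le\tau_j}\mathbb P(R_{i,k}\le j)$. Under Assumption 3 it follows that, whenever $m_n\le n$ and $m_n/n\to1$,

$$\frac{T_k(m_n)}n=\int_0^1X_{\lceil nu\rceil,k}\,w_k(u)\,du+o_P(1)=\int_0^1\bar p_{\lceil nu\rceil,k}\,w_k(u)\,du+o_P(1).\tag{7}$$

**Lemma A.1.** *Let Conditions 1 and 2 hold. Let $(Y_{s,k})_{s\ge1}$, $k\le K$, be independent sequences of independent copies of $\xi_{1,k}$. Put $\bar\theta_k(t)=(\theta_{0,k}+\sum_{s\le t}Y_{s,k})/(t+1)$.*

*(a) Any design can be realized so that $\hat\theta_{j,k}=\bar\theta_k(T_{j,k})$ for all $j,k$, without changing the joint law of assignments, reporting indices and reported responses.*

*(b) Let $Q\in(0,\infty)^K$ and $\delta_n\to0$. Uniformly over integer vectors $t$ with $\|t/n-Q\|\le\delta_n$,*

$$\sqrt n\,\big\{\rho(\bar\theta_1(t_1),\dots,\bar\theta_K(t_K))-\nu\big\}=Z_n+o_P(1),$$

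*where $Z_n$ does not depend on $t$ and $Z_n\xrightarrow{D}\mathrm N(0,\Sigma(Q))$.*

*Proof.* (a) Condition on all reporting indices, the assignments of groups $1,\dots,j$, and the responses reported with index less than $j$. This determines which responses are reported with index $j$. None of them has influenced the conditioning variables, so they are conditionally independent with their original laws. They may therefore be read, in the order of the patients, from the next unused terms of the sequences $Y_{\cdot,k}$. Induction on $j$ proves (a).

(b) Take

$$Z_n=\sum_k\frac{G_k}{\sqrt n\,Q_k}\sum_{s\le nQ_k}(Y_{s,k}-\theta_k).$$

By Kolmogorov's inequality, the centered partial sums vary by $O_P(\sqrt{n\delta_n+1})=o_P(\sqrt n)$ over the stated range. The central limit theorem and the differentiability of $\rho$ finish the proof. ∎

Because of the uniformity, (b) applies to any random $t$ with $t/n\to Q$ in probability.

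For Rules D and E, define the martingale $M_m=\sum_{\tau_{j_0}<i\le m}(X_i-p_{g(i)})$. Put $e_{j_0}=\tau_{j_0}$. For $l>j_0$, put $e_l=0$ under Rule D and $e_l=\chi_l$ under Rule E.

**Lemma A.2.** *For every $j>j_0$ and every $k$ there is a random $l\in\{j_0,\dots,j\}$ such that, for all real $r$,*

$$N_{\tau_j,k}-\tau_jr\le\tau_l\{\hat\rho_k(\tau_l)-r\}+e_l-\sum_{i=\tau_l+1}^{\tau_j}\{r-\alpha\hat\rho_k(i)\}+M_{\tau_j,k}-M_{\tau_{l-1},k}.\tag{8}$$

*Proof.* Let $l$ be the last index in $(j_0,j]$ with $p_{l,k}>\alpha\hat\rho_{l-1,k}$, and let $l=j_0$ if there is none.

Suppose that $l>j_0$. Under Rule E we must have $N_{\tau_{l-1},k}\le\tau_{l-1}\hat\rho_{l-1,k}$. Under Rule D the deficit $d_k$ is positive, so

$$\chi_lp_{l,k}\le\alpha\chi_l\hat\rho_{l-1,k}+d_k=\tau_l\hat\rho_{l-1,k}-N_{\tau_{l-1},k}.$$

In both cases

$$N_{\tau_l,k}\le\tau_l\hat\rho_k(\tau_l)+e_l+M_{\tau_l,k}-M_{\tau_{l-1},k}.$$

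This inequality is trivial for $l=j_0$. Each patient $i\in(\tau_l,\tau_j]$ receives treatment $k$ with probability $\alpha\hat\rho_k(i)$. Add these assignments and subtract $\tau_jr$. ∎

We use (8) for all $k$ at once. If the coordinates of a vector sum to zero and are all at most $\varepsilon$, then they are all at least $-K\varepsilon$. One-sided bounds therefore suffice.

**Lemma A.3.** *Let Conditions 1 and 2 and Assumption 3 hold. Use Rule D with $\max_j\chi_j=o(n)$, or Rule E with $\max_j\chi_j=o(\sqrt n)$. Suppose that $\min_kT_k(b_n+1)\to\infty$ in probability for some $b_n=o(n)$. Then $N_n-n\hat\rho(n)=o_P(\sqrt n)$, and the conclusion of Theorem 2.3 holds.*

*Proof.* By Lemma A.1(a) and the strong law, $\varepsilon_n=\max_{b_n<m\le n}\|\hat\rho(m)-\nu\|$ tends to zero in probability. Put

$$\Delta_n=2b_n+2n\varepsilon_n+\max_le_l+2\max_{m\le n}\|M_m\|=o_P(n).$$

Taking $r=\nu_k$ in (8) gives, for all $j_0<j\le J$,

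$$N_{\tau_j,k}-\tau_j\nu_k\le\Delta_n-(1-\alpha)\nu_k(\tau_j-\tau_l).\tag{9}$$

Since the groups have size $o(n)$, we obtain

$$\max_{m\le n}\|N_m-m\nu\|=o_P(n).\tag{10}$$

Now take $j=J$. By (9) and (10), the index $l$ satisfies $n-\tau_l=o_P(n)$, and hence $n-\tau_{l-1}=o_P(n)$. Choose nonrandom $m_n\le n$ with $m_n/n\to1$ such that, with probability tending to one, $\tau_{l-1}\ge m_n$ for every $k$. On this event $l>j_0$ for large $n$, so $e_l=o(\sqrt n)$.

Approximate $w_k$ in $L^1$ by step functions. Then (7) and (10) show that $T_k(m_n)/n$ and $T_k(n)/n$ both tend in probability to $\nu_kq_k$. The counts are monotone, so Lemma A.1 with $Q_k=\nu_kq_k$ yields

$$\max_{m_n\le m\le n}\big\|\sqrt n\{\hat\rho(m)-\nu\}-Z_n\big\|=o_P(1).\tag{11}$$

Apply (8) again, with $j=J$ and $r=\hat\rho_k(n)$. The first term is $o_P(\sqrt n)$ by (11). With probability tending to one, all terms of the sum are positive. The martingale term is at most $2\max_{m_n\le m\le n}\|M_m-M_{m_n}\|$, which is $o_P(\sqrt n)$ by Doob's inequality. Hence $N_n-n\hat\rho(n)=o_P(\sqrt n)$, and (11) gives the limit law. ∎

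**Proof of Theorem 2.1.** Each $T_{j,k}$ is nondecreasing in $j$. By Lemma A.1(a), almost surely $\hat\theta_{j,k}$ either tends to $\theta_k$ or is eventually constant. So $\hat\rho_j$ converges to a random probability vector $\rho^\infty$ with positive entries.

Take $r=\rho^\infty_k$ in (8). The first two terms are $o(\tau_j)$, uniformly in $l\le j$. All but finitely many of the numbers $r-\alpha\hat\rho_k(i)$ are positive. Also $M_m=O(\sqrt{m\log\log m})$ almost surely, because its increments are bounded. Thus $N_{\tau_j}/\tau_j\to\rho^\infty$ almost surely.

By Azuma's inequality and the Borel–Cantelli lemma, the first expression in (6) is $o(\tau_j)$ almost surely. Moreover,

$$0\le(1-\beta_k)N_{\tau_j,k}-\sum_{i\le\tau_j}X_{i,k}\mathbb P(R_{i,k}\le j)\le B_{j,k}.$$

Therefore $T_{j,k}/\tau_j\to(1-\beta_k)\rho_k^\infty>0$. All counts diverge, so $\rho^\infty=\nu$. The law of the iterated logarithm for the sequences $Y_{\cdot,k}$ completes (1).

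Now use Rule D, or Rule E with $\chi_j=o(\sqrt{\tau_j})$. Then $\max_{l\le j}e_l=o(\sqrt{\tau_j})$. Inserting (1) into (8) with $r=\nu_k$ gives $N_{\tau_j}-\tau_j\nu=O(\sqrt{\tau_j\log\log\tau_j})$ almost surely. By (1), the same bound holds for $N_{\tau_j}-\tau_j\hat\rho_j$.

Finally, apply Lemma A.3 along $n=\tau_j$, with $b_n=\lfloor\sqrt n\rfloor$. To check Assumption 3, let $j'=g(m_n)-1$. Then $\tau_{j'}/n\to1$, and

$$\sum_{i\le n}\big|1-\beta_k-\mathbb P(R_{i,k}\le j')\big|\le B_{j',k}+n-\tau_{j'}=o(n).$$

So Assumption 3 holds with $w_k\equiv1-\beta_k$. This proves (2), together with $N_{\tau_j}-\tau_j\hat\rho_{j-1}=o_P(\sqrt{\tau_j})$. By (1) and Lemma A.1(b), $\hat\rho_j-\hat\rho_{j-1}=o_P(\tau_j^{-1/2})$, which gives the remaining claim. ∎

**Proof of Theorem 2.3.** The sets $\{\bar\theta_k(t):t\ge0\}\cup\{\theta_k\}$ are almost surely compact. Let $\rho_{\min}$ be the smallest value of any coordinate of $\rho$ on their product. It is almost surely positive, and its law does not depend on $n$. Every patient has $\bar p_{i,k}\ge\alpha\rho_{\min}$.

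Let $\kappa_{n,k}$ be the sum in Assumption 4. The second expression in (6) gives

$$T_k(b_n+1)\ge\alpha\rho_{\min}\kappa_{n,k}-O_P(\sqrt{\kappa_{n,k}}),$$

which tends to infinity in probability. Lemma A.3 applies. ∎

### Appendix B: Proofs of Theorems 2.2 and 2.4

The *data* of a trial with $J$ groups consist of all assignments and all reports with index less than $J$.

**Lemma B.1.** *Let Condition 3 hold, and let $S_n\in\mathbb R^K$ be a function of the data under any sequence of designs. Let $\mathcal Q(\Theta)\subset[0,1]^K$ be nonempty convex sets whose graph is closed in $\mathcal O\times[0,1]^K$. Suppose that, for each $\Theta$, the distance from $T(n)/n$ to $\mathcal Q(\Theta)$ tends to zero in probability. Put*

$$v(\Theta)=\min_{Q\in\mathcal Q(\Theta)}\sum_k s_k^2/Q_k\in(0,\infty].$$

*(a) Draw $\Theta$ uniformly from a compact set $U\subset\mathcal O$ of measure $|U|>0$. If $\sqrt n\{S_n-\rho(\Theta)\}\xrightarrow{D}Z$ under this mixture, then $\mathbb E\|Z\|^2\ge|U|^{-1}\int_Uv$.*

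*(b) If $\sqrt n\{S_n-\rho(\Theta)\}\xrightarrow{D}Z_\Theta$ for each $\Theta$, then $\mathbb E\|Z_\Theta\|^2\ge v(\Theta)$ almost everywhere.*

*Proof.* The likelihood of the data is the product of the densities of the reported responses and a factor free of $\Theta$. The score for $\theta_k$ is therefore

$$L_k=V_k^{-1}\sum_{i\le n}X_{i,k}I\{R_{i,k}<J\}(\xi_{i,k}-\theta_k).$$

This is a sum of martingale differences, so $\mathbb EL_k=0$ and $\operatorname{Var}L_k=\mathbb E[T_k(n)]\,V_k^{-1}$. Scores for different treatments are uncorrelated, since each patient receives only one treatment.

Fix $\Theta\in U$ and $C>0$. Let the true parameter be $\Theta+h/\sqrt n$, where $h$ has density

$$\psi(h)=\prod_{s=1}^{Kd}C^{-1}\cos^2\left(\frac{\pi h_s}{2C}\right)\quad\text{on }[-C,C]^{Kd}.$$

Its Fisher information matrix is $\pi^2C^{-2}I$. Choose $r$ with $\|G(\Theta)h\|\le r$ for all such $h$ and all $\Theta\in U$. Let $W$ be the projection of $\sqrt n\{S_n-\rho(\Theta)\}$ onto the centered ball of radius $r$.

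Let $\Gamma$ be the gradient in $h$ of the joint log density of $h$ and the data. Integration by parts in $h$ gives $\mathbb E[(W-Gh)\Gamma']=G$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\|W-Gh\|^2\ge\operatorname{tr}(G\mathcal I_n^{-1}G'),\tag{12}$$

where

$$\mathcal I_n=\mathbb E\,\Gamma\Gamma'=\operatorname{diag}_k\Big(\mathbb E\big[n^{-1}T_k(n)\big]V_k^{-1}\Big)+\pi^2C^{-2}I+o(1).$$

Here expectations include the average over $h$, and $G$ and $V_k$ are evaluated at $\Theta$.

For each $h$, the laws of $n$ independent responses under $\Theta+h/\sqrt n$ are contiguous to those under $\Theta$, by local asymptotic normality of the exponential family. So the distance from $T(n)/n$ to $\mathcal Q(\Theta)$ also vanishes in probability under these alternatives. By boundedness and convexity, every limit point of $\mathbb E\,T(n)/n$ lies in $\mathcal Q(\Theta)$. The lower limit of the right side of (12) is thus at least

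$$v_C(\Theta)=\min_{Q\in\mathcal Q(\Theta)}\sum_k\operatorname{tr}\big\{G_k(Q_kV_k^{-1}+\pi^2C^{-2}I)^{-1}G_k'\big\}.$$

The closed graph makes $v_C$ lower semicontinuous, hence measurable.

Put $f_n(\Theta)=\mathbb E_\Theta\min\{n\|S_n-\rho(\Theta)\|^2,4r^2\}$. Projection does not increase the distance to $Gh$, and $\|W-Gh\|\le2r$. Also $\sqrt n\{\rho(\Theta+h/\sqrt n)-\rho(\Theta)\}\to Gh$ uniformly in $h$. Consequently

$$\liminf_n\int f_n(\Theta+h/\sqrt n)\,\psi(h)\,dh\ge v_C(\Theta).$$

Integrate over $U$ and apply Fatou's lemma. The $f_n$ are bounded, and the symmetric difference of $U$ and $U+h/\sqrt n$ has measure tending to zero, uniformly in $h$. Hence

$$\mathbb E\|Z\|^2\ge\lim_n|U|^{-1}\int_Uf_n\ge|U|^{-1}\int_Uv_C .$$

As $C\to\infty$, the continuous functions minimized in $v_C$ increase to $\sum_ks_k^2/Q_k$. Since $\mathcal Q(\Theta)$ is compact, $v_C\uparrow v$. Monotone convergence proves (a).

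If (b) failed, there would be a compact $U$ of positive measure on which $\mathbb E\|Z_\Theta\|^2$ is bounded and smaller than $v(\Theta)$. This contradicts (a). ∎

**Proof of Theorem 2.2(i).** Take an efficient design and write $n=\tau_j$. By (6), and because $N_{\tau_j}/\tau_j\to\nu$ in probability,

$$T_k(n)\le(1-\beta_k)N_{\tau_{j-1},k}+o_P(n)=Q_k^0\tau_{j-1}+o_P(n).\tag{13}$$

Suppose that $\chi_j\ge\gamma\tau_j$ along a subsequence, with $0<\gamma<1$. Apply Lemma B.1(b) along it, with $S_n=N_n/n$ and $\mathcal Q=\prod_k[0,(1-\gamma)Q_k^0]$. We get $\operatorname{tr}\Sigma(Q^0)\ge\operatorname{tr}\Sigma(Q^0)/(1-\gamma)$ almost everywhere, which is impossible. So Assumption 1 holds.

It follows that $N_{\lfloor nu\rfloor}/n\to u\nu$ in probability for each $u$, and (10) follows by monotonicity. If $\mathbb P(R_{i,k}\le j)$ is nonincreasing in $i$, then (6), (10) and summation by parts give

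$$T_k(n)\le T_{j,k}=\nu_k\sum_{i\le n}\mathbb P(R_{i,k}\le j)+o_P(n)=nQ_k^0-\nu_kB_{j,k}+o_P(n).$$

Suppose that $B_{j,k}\ge\gamma\tau_j$ along a subsequence, for some $k$ and $\gamma>0$. Let $\mathcal Q$ be the box whose $k$th side is $[0,Q_k^0-\gamma\nu_k]$ and whose other sides are $[0,Q_{k'}^0]$, as (13) permits. Then $v>\operatorname{tr}\Sigma(Q^0)$, and Lemma B.1(b) again gives a contradiction. ∎

**Proof of Theorem 2.2(ii).** Sufficiency is part of Theorem 2.1. For necessity, note that (1) holds under Assumptions 1 and 2 alone. Suppose that the design is efficient, and that $\chi_{j+1}\ge c\sqrt{\tau_j}$ for some $c>0$ and all $j$ in an infinite set $\mathcal J$.

*Step 1: efficiency forces ties.* Put

$$A_j=\sqrt{\tau_j}(N_{\tau_j}/\tau_j-\nu),\qquad \tilde A_j=\sqrt{\tau_j}(\hat\rho_{j-1}-\nu).$$

For each $\Theta$, both converge in law to $\mathrm N(0,\Sigma(Q^0))$. For $\tilde A_j$ this follows from (1) and Lemma A.1.

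Draw $\Theta$ uniformly from a closed ball in $\mathcal O$, and let $\bar v<\infty$ be the average of $\operatorname{tr}\Sigma(Q^0)$. Under the mixture the pair $(A_j,\tilde A_j)$ is tight, and any subsequential limit $(A,\tilde A)$ has $\mathbb E\|A\|^2=\mathbb E\|\tilde A\|^2=\bar v$. Apply Lemma B.1(a) to the average of $N_{\tau_j}/\tau_j$ and $\hat\rho_{j-1}$, with $\mathcal Q=\{Q^0\}$. It gives $\mathbb E\|(A+\tilde A)/2\|^2\ge\bar v$. The parallelogram identity forces $A=\tilde A$. So $A_j-\tilde A_j\to0$ in probability under the mixture.

Lemma A.1 also gives $\tilde A_{j+1}-\tilde A_j\to0$ in probability. Since $\tau_{j+1}/\tau_j\to1$, we conclude that, under the mixture,

$$N_{\tau_{j+1}}-N_{\tau_j}-\chi_{j+1}\nu=o_P(\sqrt{\tau_j}).$$

The left side equals $\chi_{j+1}(p_{j+1}-\nu)+O_P(\sqrt{\chi_{j+1}})$. Thus $p_{j+1}-\nu\to0$ in probability along $\mathcal J$. In the absence of a tie, however, $|p_{j+1,1}-\hat\rho_{j,1}|\ge(1-\alpha)\min_k\hat\rho_{j,k}$, and $\hat\rho_j\to\nu$. So the mixture probability of a tie after group $j$ tends to one along $\mathcal J$.

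*Step 2: ties are not certain.* Fix $\Theta$ and consider patient $i=\tau_j$. Let $r^{(k)}$ be the value that $\hat\rho_{j,1}$ takes if this patient receives treatment $k$. Both values are determined by $\mathcal F_{i-1}$, $\xi_i$ and $R_i$. Both assignments can produce a tie only if $i(r^{(1)}-r^{(2)})=1$.

Let $T_k^-$ and $\theta_k^-$ be the count and the estimate after group $j$ with patient $i$ left out. By (1), $T_k^-/i\to Q_k^0$ and $\theta_k^-\to\theta_k$ in probability. Assigning the patient to treatment $k$ changes $\theta_k^-$ by

$$I\{R_{i,k}\le j\}\,\frac{\xi_{i,k}-\theta_k^-}{T_k^-+2}.$$

Let $G_{k,1}$ be the first row of $G_k$. The mean value theorem and Condition 2 give $i(r^{(1)}-r^{(2)})=H_j+o_P(1)$, where

$$H_j=\sum_{k=1}^2\frac{(-1)^{k-1}}{Q_k^0}\,I\{R_{i,k}\le j\}\,G_{k,1}(\xi_{i,k}-\theta_k).$$

The variables $H_j$ have mean zero and bounded variance. By Cantelli's inequality, $\liminf_j\mathbb P_\Theta(H_j<1/2)>0$. Given $\mathcal F_{i-1}$, $\xi_i$ and $R_i$, each assignment has probability at least $\alpha\min_k\hat\rho_{j-1,k}$. Therefore

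$$\liminf_j\mathbb P_\Theta(\text{no tie after group }j)\ge\alpha\min_k\nu_k\cdot\liminf_j\mathbb P_\Theta(H_j<1/2)>0 .$$

This holds for every $\Theta$. By Fatou's lemma it contradicts Step 1. ∎

**Proof of Theorem 2.4(i).** Let $\mathcal Q(\Theta)=\{Q(a):a\in\mathcal A\}$. These sets are convex. Their graph is closed, by weak compactness and the continuity of $\rho$.

Fix $\Theta$ and put $x_n(u)=X_{\lceil nu\rceil}$. By (7), (3) and the assumed convergence, every subsequence has a further subsequence along which, almost surely,

$$T(n)/n-Q(x_n)\to0,\qquad \int_0^1x_n\to\nu,\qquad \liminf\int_u^{u'}x_{n,k}\ge\int_u^{u'}\lambda$$

for all $k$ and all rational $u<u'$. Every weak limit point of $x_n$ then belongs to $\mathcal A$. So the distance from $T(n)/n$ to $\mathcal Q(\Theta)$ tends to zero in probability. Lemma B.1(b) with $S_n=N_n/n$ gives the result. ∎

**Proof of Theorem 2.4(ii).** All allocation probabilities are at least $\lambda_0$, and they equal $1/K$ for the first $b_n$ patients. The martingale weak law gives (3).

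*Step 1: the initial estimate.* By (6), $\min_kT_k(b_n+1)\ge\kappa_n/(2K)$ with probability tending to one. Kolmogorov's inequality on dyadic blocks gives $\sup_{t\ge t_0}\|\bar\theta_k(t)-\theta_k\|=O_P(t_0^{-1/2})$. Hence

$$\tilde\rho-\nu=O_P(\kappa_n^{-1/2}),\qquad \tilde s_k-s_k=o_P(1).\tag{14}$$

*Step 2: the plan.* We show that the chosen plan satisfies $Q(a)\to Q^*$ in probability. By passing to almost surely convergent subsequences, it suffices to treat nonrandom sequences $\tilde\rho\to\nu$ and $\tilde s_k\to s_k$.

Let $a^*$ be optimal in (4), and let $\bar a_i$ be its average over $((i-1)/n,i/n]$. Fix $\delta\in(0,1)$. Define a comparison plan by $a_i^\delta=(1-\delta)\bar a_i+\delta z_n$ for $b_n<i\le m_n$, with equal probabilities elsewhere. The vector $z_n$ is determined by $\sum_ia_i^\delta=n\tilde\rho$. Its entries sum to one, and

$$z_{n,k}\to\frac{\nu_k-u_0/K}{1-u_0}>\lambda_0 .$$

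So $a^\delta$ is feasible for large $n$, and $\liminf Q_k(a^\delta)\ge(1-\delta)Q_k^*$. Letting $\delta\to0$ shows that the optimal values of the Planning Step have upper limit at most $v_*$.

On the other hand, every weak limit point of the chosen plans lies in $\mathcal A$. Every limit point of $Q(a)$ is therefore feasible and optimal in (4). By uniqueness it equals $Q^*$.

*Step 3: the correction.* We have $\bar p_i=a_i$ for $i\le m_n$, and $m_n/n\to1$. By (7) and Step 2, $T(m_n+1)/n\to Q^*$ in probability. Lemma A.1 gives

$$\sqrt n\,\{\hat\rho(m_n+1)-\nu\}\xrightarrow{D}\mathrm N\big(0,\Sigma(Q^*)\big).\tag{15}$$

With probability tending to one the plan satisfies its constraints. On that event,

$$(n-m_n)\left(p^{\mathrm c}_k-\frac1K\right)=n\{\hat\rho_k(m_n+1)-\tilde\rho_k\}-\sum_{i\le m_n}(X_{i,k}-a_{i,k}).$$

The right side is $O_P(n\kappa_n^{-1/2})$, by (14), (15) and $\kappa_n\le n$. Since $n-m_n\ge n\kappa_n^{-1/4}$, we get $p_k^{\mathrm c}\to1/K>\lambda_0$ in probability. The vector $p^{\mathrm c}$ is thus used with probability tending to one, and then

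$$N_n-n\hat\rho(m_n+1)=\sum_{m_n<i\le n}(X_i-\bar p_i)=O_P(\sqrt{n-m_n})=o_P(\sqrt n).$$

Together with (15), this proves the limit law. The identity $\operatorname{tr}\Sigma(Q^*)=v_*$ follows from (4). ∎
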